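# Noise Does Not Always Stabilize Large Echo-State Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear echo-state network trained for one-step prediction becomes autonomous once its output is fed back. With infinitely long training, in-network noise makes this loop stable. We ask whether this remains true when the network size $n$ is comparable to the training duration $T$, and show that the answer is governed by a weighted numerical radius. Contractive reservoirs remain stable at every ratio $n/T\neq1$, with worst-case failure probability $\exp(-\Theta(\eta^2T))$ for small noise variance $\eta^2$. A leaky reservoir that amplifies transients needs a training duration of order $n$ times its memory time. With less training, its loop can be unstable with probability tending to one.

## 1. Introduction

An echo-state network (ESN) is a recurrent network whose connectivity $W$ and input weights $m$ are fixed in advance, so that only a linear readout $\omega$ is learned (Jaeger, 2001). An ESN trained to predict its next input can be left to run freely, each prediction serving as the following input. In a linear network this replaces $W$ by $W+m\omega^\mathsf{T}$, whose stability is not enforced by training.

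The usual remedy is to add noise to the states during training. Jaeger (2002) recommended it while noting that its success lacked an explanation. Wikner et al. (2024) study input noise and stress that the standard argument in its favor is heuristic, since it concerns the open loop. Trained loops have been analyzed by mean-field methods (Rivkind & Barak, 2017) and for linear reservoirs of fixed size (Kaplan et al., 2026; Saqib & Padoan, 2026). The last of these works shows that zero training error is compatible with instability.

For a linear network with stationary input and $T=\infty$, a classical explanation is available. The matrix $W+m\omega^\mathsf{T}$ is then the regression matrix of the next state on the current one, and such Yule–Walker matrices are stable (Whittle, 1963). In this limit the noise penalizes $\omega$ through its covariance $S_0$, which satisfies the Lyapunov equation $S_0-WS_0W^\mathsf{T}=I$.

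Couillet et al. (2016a;b) found that, when $n$ and $T$ grow together, $S_0$ gives way in the error formulas to an implicit matrix $\tilde{\mathcal R}$, accompanied by a Toeplitz matrix $\mathcal R$. A related bias of least squares with many autocorrelated regressors is studied by Mikusheva & Sølvsten (2023). This raises a question that does not seem to have been asked: *does $\tilde{\mathcal R}$ inherit the stabilizing property of $S_0$?*

We show that it does for contractive reservoirs, even when the readout interpolates the data, and that it fails in general at every positive ratio $n/T\ne1$. In a slow reservoir, $\tilde{\mathcal R}$ collapses to a multiple of the identity, and the noise penalty degenerates into a ridge penalty. We locate this collapse up to constants. We also determine how much noise a stable loop requires.

Section 2 sets up the random matrix tools, Section 3 gives the stability and instability results, and Section 4 applies them to specific reservoirs. All proofs are in the appendices.

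## 2. The Random Matrix Framework

Consider the network
$$x_{t+1}=Wx_t+mu_{t+1}+\eta\varepsilon_{t+1},\qquad t\in\mathbb Z,$$
with a deterministic scalar input $u_t$ and independent $\varepsilon_t\sim\mathcal N(0,I_n)$. Its state is $x_t=s_t+\eta z_t$, where
$$s_t=\sum_{k\ge0}W^kmu_{t-k},\qquad z_t=\sum_{k\ge0}W^k\varepsilon_{t-k}.$$
Accordingly we write $X=[x_0,\dots,x_{T-1}]=\sqrt T(A+\eta Z)$. The target is $r=[u_1,\dots,u_T]^\mathsf{T}$, and
$$\omega=\begin{cases}(XX^\mathsf{T})^{-1}Xr,&T>n,\\ X(X^\mathsf{T}X)^{-1}r,&T\le n,\end{cases}\qquad W_\omega\equiv W+m\omega^\mathsf{T}.$$
The loop is stable when the spectral radius $\rho(W_\omega)$ is less than one.

**Assumption 1.** *For some $K\ge1$ and $\sigma,\delta\in(0,1)$:*

1. *$c\equiv n/T$ satisfies $|c-1|\ge\delta$ and $c\le1/\delta$;*
2. *$\|W^k\|\le K\sigma^k$ for all $k\ge0$;*
3. *$\|m\|=1$, $\sup_t|u_t|\le1$ and $0<\eta\le1$.*

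Item 2 allows $\|W\|>1$, and $\eta$ may depend on $T$. Positive constants $C,\kappa,T_0$ may change from line to line. They depend only on $K,\sigma,\delta$ and on the margins $\nu_0,\zeta$ introduced below. All statements are for $T\ge T_0$.

Set $(\alpha,\beta)=(1,0)$ if $c<1$ and $(\alpha,\beta)=(0,1)$ if $c>1$. The noise enters the readout through
$$\mathbf M=\begin{pmatrix}\alpha I_T&Z^\mathsf{T}\\ Z&-\beta I_n\end{pmatrix},\qquad \mathbf M^{-1}\equiv\begin{pmatrix}P&L^\mathsf{T}\\ L&-H\end{pmatrix}.$$
Let $\mathbf Q$ be the same inverse with $\alpha,\beta$ replaced by $\alpha_T=\alpha+1/T$ and $\beta_T=\beta+1/T$. By the symmetry $Z\to-Z$, we have $\mathbb E\mathbf Q=\operatorname{diag}(\bar P,-\bar H)$, where
$$\bar P=\beta_T\,\mathbb E(\alpha_T\beta_TI+Z^\mathsf{T}Z)^{-1},\qquad \bar H=\alpha_T\,\mathbb E(\alpha_T\beta_TI+ZZ^\mathsf{T})^{-1}.$$
With $S_q=\mathbb Ez_tz_{t+q}^\mathsf{T}$ and $[J^q]_{ij}=\mathbf 1_{j=i+q}$, define
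$$\Gamma=\alpha_TI_T+\Big\{\tfrac1T\operatorname{tr}(S_{i-j}\bar H)\Big\}_{i,j},\qquad \Pi=\beta_TI_n+\sum_q\tfrac1T\operatorname{tr}(J^q\bar P)S_q .$$
These matrices depend on $W$ and $T$ only.

**Theorem 1 (Deterministic equivalent).** *Under Assumption 1, the eigenvalues of $\Gamma$ and $\Pi$ lie in $[\kappa,C]$, and*
$$\|\bar P-\Gamma^{-1}\|+\|\bar H-\Pi^{-1}\|\le C/T.$$
*For a constant $C_0$, the event $\Omega=\{\|\mathbf M^{-1}\|\le C_0\}$ has probability at least $1-2e^{-T}$. Put $\mathbf D=\operatorname{diag}(\Gamma,-\Pi)$ and $\Delta=\mathbf M^{-1}-\mathbf D^{-1}$. For deterministic unit vectors $\mathbf a,\mathbf b$ and all $h\ge1$,*
$$\mathbb P\Big(\Omega\cap\big\{|\mathbf a^\mathsf{T}\Delta\mathbf b|>C\sqrt{h/T}\big\}\Big)\le2e^{-h}.$$

Thus $\Gamma-\alpha I$ and $\Pi-\beta I$ satisfy the equations of Couillet et al. for $\mathcal R$ and $\tilde{\mathcal R}$, up to $O(1/T)$. Theorem 1 is a quantitative version of their equivalent, obtained by the same Gaussian method (Pastur & Shcherbina, 2011).

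To interpret it, note that replacing $\mathbf M$ by $\mathbf D$ would turn the readout into the minimizer of
$$\big(r/\sqrt T-A^\mathsf{T}\omega\big)^\mathsf{T}\Gamma^{-1}\big(r/\sqrt T-A^\mathsf{T}\omega\big)+\eta^2\omega^\mathsf{T}\Pi\omega .$$
So $\Pi$ is the effective penalty. To describe it, let
$$G(\theta)=(I-e^{-i\theta}W)^{-1},\qquad F(\theta)=G(\theta)G(\theta)^*=\sum_qS_qe^{iq\theta},$$
and let $\int$ denote the mean over $\theta\in[-\pi,\pi]$.

**Theorem 2 (Frequency form).** *Let Assumption 1 hold and put $\chi(\theta)=\frac1T\operatorname{tr}(\Pi^{-1}F(\theta))$. There is an even continuous function $w$ with values in $[\kappa,C]$, and with $w\le1$ if $c<1$, such that*
$$\Pi=\beta_TI+\int wF,\qquad \sup_\theta\big|w(\alpha+\chi)-1\big|\le CT^{-1/2}.$$

Whereas $S_0=\int F$ weighs all frequencies equally, $\Pi$ discounts those at which the reservoir noise is strongest.

## 3. Free-Running Performance

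For a real square matrix $Y$, the numerical radius and numerical abscissa are
$$\nu(Y)=\max_{x\in\mathbb C^n,\ \|x\|=1}|x^*Yx|,\qquad \nu_+(Y)=\lambda_{\max}\Big(\frac{Y+Y^\mathsf{T}}2\Big).$$
We apply them to the reservoir written in the metric of the penalty,
$$W_\Pi\equiv\Pi^{-1/2}W\Pi^{1/2}.$$

### 3.1. Stable Loops

**Proposition 1 (Stability).** *Let Assumption 1 hold and suppose that $\nu(W_\Pi)\le\nu_0<1$. Then*
$$\mathbb P\big(\rho(W_\omega)\ge1-\kappa\eta^2\big)\le Ce^{-\kappa\eta^2T}.\tag{1}$$

The bound is uniform over $m$ and over bounded inputs, which need not be stationary. Its prefactor is independent of $n$ and $T$.

### 3.2. Unstable Loops

A constant input is enough for a converse.

**Proposition 2 (Instability).** *Let Assumption 1 hold with $u_t\equiv1$. Suppose that $y=\Pi^{-1/2}(I-W)^{-2}m$ satisfies $y^\mathsf{T}W_\Pi y\ge(1+\zeta)\|y\|^2$ for some $\zeta>0$. Then, for every $\eta\le\kappa$,*
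$$\mathbb P\big(\rho(W_\omega)\ge1+\kappa\big)\ge1-Ce^{-\kappa T}.\tag{2}$$

Such an $m$ exists exactly when $\nu_+(W_\Pi)\ge1+\zeta$. The change of variables $x_t\to(-1)^tx_t$ leaves $\Pi$ unchanged and gives the same conclusion for $\nu_+(-W_\Pi)$, with an alternating input. Hence $\nu(W_\Pi)=1$ is the exact threshold for stability over all $m$ and all inputs, whenever the numerical radius is attained on the real axis.

Both occurrences of $\eta^2$ in (1) are of the right order.

**Proposition 3 (Noise threshold).** *Let Assumption 1 hold with $u_t\equiv1$ and $\eta\le\kappa$. Then*
$$\mathbb P\big(\rho(W_\omega)>1\big)\ge\tfrac19e^{-C\eta^2T}.$$
*If also $\nu(W_\Pi)\le\nu_0<1$, then $\rho(W_\omega)\ge1-C\eta^2$ with probability at least $1-Ce^{-\kappa\eta^2T}$.*

For every reservoir covered by Proposition 1, the worst-case probability of instability therefore vanishes if and only if $\eta^2T\to\infty$. This is far less noise than the level $\eta^2\gg n^{-1/2}$ under which Couillet et al. guarantee their error formulas.

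The ratio $c=1$ has to be excluded. Take $n=T$, $W=0$, $m=[1,0,\dots,0]^\mathsf{T}$ and $u_t\equiv1$. Project $X^\mathsf{T}\omega=r$ on a unit vector orthogonal to the last $n-1$ rows of $X$. The nonzero eigenvalue of $W_\omega$ is then $\xi/(\xi+\eta\xi')$, where $\xi,\xi'$ are independent and asymptotically standard Gaussian. Its modulus exceeds one with limiting probability $\frac1\pi\arctan(2/\eta)$.

## 4. Applications

### 4.1. Standard $W$ matrices

**Corollary 1 (Contractive $W$).** *Under Assumption 1, $\nu(W_\Pi)\le\nu(W)$. Hence (1) holds whenever $\nu(W)\le\nu_0<1$, both for $c<1$ and for $c>1$.*

Since $\nu(W)\le\|W\|$, this covers the Haar, multi-memory and Wigner reservoirs of Couillet et al. (2016a). In particular, the checkerboard structure of $\mathcal R$ in the Wigner case does not threaten stability.

A second sufficient condition involves only the eigenvalues.

**Corollary 2 (Vanishing traces, $c<1$).** *There is $\epsilon_0>0$, depending on $K,\sigma,\delta$, such that (1) holds under Assumption 1 whenever $c<1$ and $|\operatorname{tr}W^q|\le\epsilon_0T$ for all $q\ge1$.*

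Let $W$ have i.i.d. $\mathcal N(0,\sigma_0^2/n)$ entries with $\sigma_0<1$. For fixed $k\ge1$, almost surely,
$$\limsup_n\|W^k\|\le(k+1)\sigma_0^k,\qquad \tfrac1n\operatorname{tr}W^k\to0,\qquad \nu_+(W)\to\sqrt2\,\sigma_0.\tag{3}$$
These follow from the Bai–Yin bound, the circular law and the edge of the Wigner spectrum (Bai & Silverstein, 2010). By submultiplicativity, the first gives Item 2 of Assumption 1. Then $|\operatorname{tr}W^q|\le n\sigma^q$ makes the second uniform in the exponent. Corollary 2 thus applies for every $\sigma_0<1$.

Noiseless ridge regression has no such guarantee. For $u_t\equiv1$ it gives $\omega=s/(\|s\|^2+\gamma)$, with $s=(I-W)^{-1}m$ and ridge parameter $\gamma$. If $\nu_+(W)>1$, some $m$ has $s^\mathsf{T}(I-W)^{-1}s<0$. For small $\gamma$, the function $\phi$ of Appendix C then has a zero beyond one. This gives a precise advantage to in-network noise when $1/\sqrt2<\sigma_0<1$.

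### 4.2. Leaky reservoirs and training duration

Leaky integrators, which also arise by discretizing continuous-time networks, have connectivity
$$W=(1-\ell)I+\ell V,\qquad 0<\ell\le\tfrac12 .$$
Suppose that $\|V^k\|\le K\sigma_V^k$ with $\sigma_V<1$. By the binomial formula, Item 2 holds with $\sigma=1-\ell(1-\sigma_V)$, so the memory time is of order $1/\ell$. For small $\ell$, the reservoir amplifies some transients when $\nu_+(V)>1$.

**Corollary 3 (Leaky $W$).** *Let Assumption 1 hold for this $W$, and fix $\zeta>0$. There are $\kappa_1,C_1>0$, depending only on $K,\sigma_V,\zeta$, such that:*

1. *if $n/T\le\kappa_1\ell$, the stability bound (1) holds;*
2. *if $\nu_+(V)\le1-\zeta$ and $\ell\le\kappa_1$, the stability bound (1) holds at every admissible ratio $n/T$;*
3. *if $\nu_+(V)\ge1+\zeta$ and $n/T\ge C_1\ell$, the instability bound (2) holds for $u_t\equiv1$, small $\eta$, and every $m$ such that $y_0=(I-V)^{-2}m$ satisfies $y_0^\mathsf{T}Vy_0\ge(1+\zeta)\|y_0\|^2$.*

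*The constants in (1) and (2), and $T_0$, may also depend on $\ell$ and $\delta$.*

Items 1 and 3 can concern the same network, noise level and input. The loop is stable when $T$ is a large multiple of $n/\ell$ and unstable when it is a small multiple, although $T$ may be far larger than $n$ in both cases. The cause is the estimate
$$\|\Pi/\gamma-I\|\le C'\ell/c\quad\text{for some scalar }\gamma>0,\tag{4}$$
where $C'$ depends only on $K$ and $\sigma_V$. For $c\gg\ell$, the penalty has lost the shape of $S_0$. Since $\|W\|\le1+K\ell$, the bound $1$ in Corollary 1 cannot be raised at any fixed positive $c\ne1$.

For Gaussian $V$, at fixed $c>0$ and small leak, (3) shows that the critical gain for stability over all $m$ is $\sigma_0=1/\sqrt2$. With infinitely long training it is $\sigma_0=1$.

In that example the unfavorable $m$ depends on $V$, but drawing $m$ at random is no general cure. Let $V$ be block diagonal with $n/3$ copies of
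$$V_0=\begin{pmatrix}0&7&-56\\0&0&7\\0&0&0\end{pmatrix},\qquad R\equiv(I-V_0)^{-1}=\begin{pmatrix}1&7&-7\\0&1&7\\0&0&1\end{pmatrix}.$$
For $m$ uniform on the sphere, $\|y_0\|$ is bounded and, in probability,
$$y_0^\mathsf{T}(V-I)y_0\to-\tfrac13\operatorname{tr}(R^\mathsf{T}R^2)=\tfrac{46}3 .$$
So Item 3 applies with probability tending to one.

## 5. Concluding Remarks

Besides entering the mean-square error, $\tilde{\mathcal R}$ controls whether a trained network can run freely. For contractive reservoirs, any noise variance much larger than $1/T$ suffices. For slow reservoirs with transient amplification, the guarantee requires training over a number of memory times proportional to the number of nodes.

Our sufficient and necessary conditions do not meet when the numerical radius of $W_\Pi$ is attained only off the real axis. We have also not determined the critical constant in $T\asymp n/\ell$, nor treated non-linear activations.

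## Appendix A. Proofs of Theorems 1 and 2

Assumption 1 gives $\|S_q\|\le C\sigma^{|q|}$ and $\kappa I\preceq F\preceq CI$. The covariance $\Sigma$ of the entries of $Z$ is block Toeplitz with symbol $F/T$, so
$$(\kappa/T)I\preceq\Sigma\preceq(C/T)I.\tag{5}$$
In particular, $X$ and $Z$ have full rank almost surely.

**The event $\Omega$.** By (5) and a union bound over $\frac14$-nets, $\|Z\|\le C_2$ outside probability $e^{-T}$. Let $Z'$ be whichever of $Z,Z^\mathsf{T}$ has more rows, of size $d'\times d$. For a unit vector $x$, the Gaussian vector $Z'x$ has covariance at least $(\kappa/d')I$. Bounding its density gives
$$\mathbb P(\|Z'x\|\le2\epsilon)\le(C\epsilon)^{d'}.$$
Take a union bound over an $\epsilon/C_2$-net. The probability that $\|Z\|\le C_2$ and $Z'$ has a singular value below $\epsilon$ is at most
$$(3C_2/\epsilon)^d(C\epsilon)^{d'}\le C^T\epsilon^{\delta T}\le e^{-T}$$
for a small constant $\epsilon$. The singular value decomposition splits $\mathbf M$ into entries $\pm1$ and blocks $\left(\begin{smallmatrix}\alpha&\varsigma\\ \varsigma&-\beta\end{smallmatrix}\right)$ of determinant $-\varsigma^2$, one for each singular value $\varsigma$. This proves the claim on $\Omega$.

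**The mean.** We use the fact that
$$Y_1,Y_2\succeq\epsilon I\quad\Longrightarrow\quad\left\|\begin{pmatrix}Y_1&Y^\mathsf{T}\\ Y&-Y_2\end{pmatrix}^{-1}\right\|\le\frac1\epsilon,\tag{6}$$
which follows by changing the sign of the second block row and taking the symmetric part. Thus $\|\mathbf Q\|\le T$. On $\Omega$ we have $\|\mathbf Q-\mathbf M^{-1}\|\le C/T$, so $\mathbb E\|\mathbf Q\|^4\le C$.

Split $\mathbf Q^{-1}=\mathbf D_0+\mathbf Z$ into its diagonal and off-diagonal blocks. Define the linear map $\mathcal V(Y)=\mathbb E[\mathbf ZY\mathbf Z]$ on deterministic symmetric matrices. Gaussian integration by parts gives
$$I=\mathbf D_0\,\mathbb E\mathbf Q-\mathbb E[\mathcal V(\mathbf Q)\mathbf Q].$$
The blocks of $\mathcal V$ are
$$\mathcal V(Y)_{11}=\Big\{\tfrac1T\operatorname{tr}(S_{i-j}Y_{22})\Big\}_{i,j},\qquad \mathcal V(Y)_{22}=\tfrac1T\sum_q\operatorname{tr}(J^qY_{11})S_q,$$
$$\mathcal V(Y)_{21}=\tfrac1T\sum_qS_qY_{21}J^q.$$
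Hence $\mathbf D_0-\mathcal V(\mathbb E\mathbf Q)=\mathbf D$. By (5) and the Poincaré inequality, every deterministic $Y$ satisfies
$$\operatorname{Var}\operatorname{tr}(Y\mathbf Q)\le\frac CT\,\mathbb E\|\mathbf QY\mathbf Q\|_F^2\le C\|Y\|^2 .$$
Each block of $\mathcal V(\mathbf Q-\mathbb E\mathbf Q)$ is therefore a sum over $q$ of terms whose operator norm has root mean square at most $C\sigma^{|q|}/T$. Cauchy–Schwarz yields
$$\mathbf D\,\mathbb E\mathbf Q=I+O(1/T).$$
Both factors have bounded norm, so $\|\mathbf D^{-1}\|\le C$ and $\mathbb E\mathbf Q=\mathbf D^{-1}+O(1/T)$. The matrices $\Gamma=\alpha_TI+\mathbb EZ^\mathsf{T}\bar HZ$ and $\Pi=\beta_TI+\mathbb EZ\bar PZ^\mathsf{T}$ are positive, so their eigenvalues lie in $[\kappa,C]$.

**Fluctuations.** On $\Omega$, the function $Z\mapsto\mathbf a^\mathsf{T}\mathbf M^{-1}\mathbf b$ is bounded by $C_0$. By the resolvent identity it is $C_0^2$-Lipschitz in the Frobenius norm. Extend it to all $Z$ with the same two bounds. The extension has mean
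$$\mathbf a^\mathsf{T}(\mathbb E\mathbf Q)\mathbf b+O(1/T)=\mathbf a^\mathsf{T}\mathbf D^{-1}\mathbf b+O(1/T).$$
Gaussian concentration and (5) finish the proof of Theorem 1.

**Frequency form.** Let $e_\theta=T^{-1/2}(e^{-it\theta})_{t=0}^{T-1}$ and $w(\theta)=e_\theta^*\bar Pe_\theta$. This function is even. Its bounds follow from Theorem 1 and $\bar P\preceq I/\alpha_T$. Inserting $S_q=\int e^{-iq\theta}F$ in the definition of $\Pi$ gives $\Pi=\beta_TI+\int wF$.

The matrix $\Gamma$ is Toeplitz, with exponentially decaying entries and symbol $\alpha+\chi+O(1/T)$. Hence
$$\|\Gamma e_\theta-(\alpha+\chi(\theta))e_\theta\|\le CT^{-1/2}.$$
Since $e_\theta^*\bar P\Gamma e_\theta=1+O(1/T)$, Theorem 2 follows. ∎

## Appendix B. Proof of Proposition 1

We adapt the orthogonality proof that linear predictors are minimum phase (see Vaidyanathan et al., 1997). That proof relies on shift invariance, which here holds up to a boundary term.

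**Lemma 1.** *For $f=(f_0,\dots,f_T)\in\mathbb C^{T+1}$, let $f_-$ and $f_+$ consist of its first and last $T$ entries. Write $|x|_\Gamma^2=x^*\Gamma^{-1}x$. Then*
$$|f_+|_\Gamma^2\le|f_-|_\Gamma^2+C\|f\|_\infty^2 .$$

*Proof.* Let $\Gamma'$ be the Toeplitz matrix of size $T+1$ with the same symbol as $\Gamma$. The symbol lies in $[\kappa,C]$: the lower bound comes from $\alpha=1$ if $c<1$, and from $\chi\ge\kappa c$ if $c>1$. Taking Schur complements at either end gives
$$|f_+|_\Gamma^2\le f^*\Gamma'^{-1}f=|f_-|_\Gamma^2+\frac{|(\Gamma'^{-1}f)_T|^2}{(\Gamma'^{-1})_{TT}}.$$
The denominator is at least $1/C$.

For the numerator we use the Combes–Thomas argument. Conjugation by $\operatorname{diag}(e^{\epsilon(T-t)})_t$ changes $\Gamma'$ by at most $C\sum_q\sigma^{|q|}(e^{\epsilon|q|}-1)$ in norm. For a small constant $\epsilon$, the conjugated matrix thus has a bounded inverse. So $|(\Gamma'^{-1})_{tT}|\le Ce^{-\epsilon(T-t)}$, and $|(\Gamma'^{-1}f)_T|\le C\|f\|_\infty$. ∎

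We will choose a small constant $\kappa_0$ and then a large constant $C_*$. The constants $C,\kappa$ in the three steps below depend on neither. We may assume $\eta^2T\ge C_*$, since (1) is otherwise trivial for a large enough prefactor.

**Step 1: the readout equations.** Let $u_{(k)}=T^{-1/2}(u_{t-k})_{t=0}^{T-1}$, which has norm at most one. Set
$$B=\frac A\eta=\frac1\eta\sum_{k\ge0}W^km\,u_{(k)}^\mathsf{T},\qquad \mathbf B=\begin{pmatrix}0&B^\mathsf{T}\\B&0\end{pmatrix},\qquad \mathbf r=\begin{pmatrix}r/(\eta\sqrt T)\\0\end{pmatrix}.$$
For both $c<1$ and $c>1$, there is $p\in\mathbb R^T$ such that $(\mathbf M+\mathbf B)\binom p\omega=\mathbf r$. Define
$$\mathbf g=\binom{g_1}{g_2}=\mathbf M\binom p\omega,\qquad \mathbf d=\binom{d_1}{d_2}=\Delta\mathbf g.$$
Then
$$g_1=\frac r{\eta\sqrt T}-B^\mathsf{T}\omega,\qquad g_2=-Bp,\tag{7}$$
$$p=\Gamma^{-1}g_1+d_1,\qquad \omega=-\Pi^{-1}g_2+d_2.\tag{8}$$
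On $\Omega$, both $\|p\|$ and $\|\omega\|$ are at most $C_0\|\mathbf g\|$.

**Step 2: the error in the signal directions.** The vector $\mathbf d$ need not be small in norm. We only need to control the seminorm
$$\|\mathbf d\|_*=\sum_{k\ge0}\Big(\sigma^k|d_1^\mathsf{T}u_{(k)}|+\sigma^{-k/2}|d_2^\mathsf{T}W^km|\Big).$$
With $h=\kappa_0\eta^2T\ge1$, we claim that, outside probability $Ce^{-h}$, the event $\Omega$ occurs and
$$\|\mathbf d\|_*\le C\sqrt{\kappa_0}\,\eta\,\|\mathbf g\|.\tag{9}$$

For deterministic $\mathbf b$, apply Theorem 1 with $h+k$ to the $k$-th term. This gives $\|\Delta\mathbf b\|_*\le C\sqrt{h/T}\|\mathbf b\|$ on $\Omega$, outside probability $Ce^{-h}$. It remains to handle the dependence of $\mathbf g$ on $\Delta$.

From $\mathbf g=\mathbf r-\mathbf B(\mathbf D^{-1}+\Delta)\mathbf g$ we obtain
$$\mathbf g=\bar{\mathbf g}-\mathbf N\Delta\mathbf g,\tag{10}$$
where
$$\bar{\mathbf g}=\mathbf D(\mathbf D+\mathbf B)^{-1}\mathbf r,\qquad \mathbf N=\mathbf D(\mathbf D+\mathbf B)^{-1}\mathbf B=\mathbf D-\mathbf D(\mathbf D+\mathbf B)^{-1}\mathbf D$$
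are deterministic. By (6), $\mathbf N$ has norm at most $C$. Truncating the series for $B$ shows that $\mathbf N$ lies within $C\sigma^j/\eta$ of a matrix of rank at most $2j$. Its spectral decomposition $\mathbf N=\sum_i\vartheta_i\mathbf b_i\mathbf b_i^\mathsf{T}$ therefore satisfies
$$\Lambda\equiv\sum_i|\vartheta_i|\le C\sum_{j\ge0}\min(1,\sigma^j/\eta)\le C\eta^{-1/2}.$$

Put $\epsilon=C\sqrt{(h+\log T)/T}$. By a union bound over $O(T^2)$ events, outside probability $Ce^{-h}$ we have $\Omega$ and, for all $i,j$,
$$|\mathbf b_i^\mathsf{T}\Delta\mathbf b_j|\le\epsilon,\qquad |\mathbf b_i^\mathsf{T}\Delta\bar{\mathbf g}|\le\epsilon\|\bar{\mathbf g}\|,$$
$$\|\Delta\mathbf b_i\|_*\le\epsilon,\qquad \|\Delta\bar{\mathbf g}\|_*\le C\sqrt{\kappa_0}\,\eta\|\bar{\mathbf g}\|.$$
Since $T^{-1/2}\le\eta\le1$ and $T\ge C_*$,
$$\epsilon^2\le C\eta^{3/2}\big(\kappa_0+T^{-1/4}\log T\big)\le C\kappa_0\eta^{3/2}.$$
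Thus $\Lambda\epsilon\le\frac14$ and $\Lambda\epsilon^2\le C\kappa_0\eta$.

Let $M=\max_i|\mathbf b_i^\mathsf{T}\Delta\mathbf g|$. By (10), $M\le\epsilon\|\bar{\mathbf g}\|+\Lambda\epsilon M$, so $M\le2\epsilon\|\bar{\mathbf g}\|$. Using (10) again,
$$\|\mathbf g-\bar{\mathbf g}\|\le\Lambda M\le\tfrac12\|\bar{\mathbf g}\|,\qquad \|\mathbf d\|_*\le\|\Delta\bar{\mathbf g}\|_*+\Lambda\epsilon M\le C\sqrt{\kappa_0}\,\eta\|\bar{\mathbf g}\|.$$
This proves (9).

**Step 3: exclusion of large eigenvalues.** Work on the event of Step 2. Suppose that $W_\omega$ has an eigenvalue $\lambda$ with $|\lambda|\ge1-\kappa_0\eta^2$. For small $\kappa_0$, we have $|\lambda|\ge\max(\sqrt\sigma,(1+\nu_0)/2)$.

The vector $v=(\lambda I-W^\mathsf{T})^{-1}\omega$ then satisfies $v^\mathsf{T}m=1$ and $\|v\|\le C\|\mathbf g\|$. In particular, $\mathbf g\neq0$. Put $f_t=v^\mathsf{T}s_t/(\eta\sqrt T)$. The recursion $s_{t+1}=Ws_t+mu_{t+1}$ and (7) give
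$$f_+=\lambda f_-+g_1,\qquad \|f\|_\infty\le\frac{C\|\mathbf g\|}{\eta\sqrt T}.\tag{11}$$

Let $E=(I-W/\bar\lambda)^{-1}$, so that $\bar\lambda f_-^*=\omega^\mathsf{T}EB$. By (7), $\bar\lambda f_-^*p=-\omega^\mathsf{T}Eg_2$. Substituting (8) gives the exact identity
$$-\bar\lambda f_-^*\Gamma^{-1}g_1+g_2^\mathsf{T}\Pi^{-1}Eg_2=\omega^\mathsf{T}EBd_1-d_2^\mathsf{T}EBp.\tag{12}$$

By (11) and Lemma 1, the first term on the left has real part
$$\tfrac12\big(|g_1|_\Gamma^2+|\lambda|^2|f_-|_\Gamma^2-|f_+|_\Gamma^2\big)\ge\kappa\|g_1\|^2-C\Big(\kappa_0+\frac1{\eta^2T}\Big)\|\mathbf g\|^2.$$
For the second term, put $x=\Pi^{-1}Eg_2$, so that $g_2=(I-W/\bar\lambda)\Pi x$. Its real part is
$$\operatorname{Re}\,x^*(I-W/\bar\lambda)\Pi x\ge(1-\nu_0/|\lambda|)\,x^*\Pi x\ge\kappa\|g_2\|^2.$$
On the right, expand
$$EB=\eta^{-1}\sum_{j,k\ge0}\bar\lambda^{-j}W^{j+k}m\,u_{(k)}^\mathsf{T}.$$
Since $|\lambda|\ge\sqrt\sigma$, both terms have modulus at most $C\eta^{-1}\|\mathbf g\|\,\|\mathbf d\|_*$.

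Combining these bounds with (9) and dividing (12) by $\|\mathbf g\|^2$ gives
$$\kappa\le C\big(\sqrt{\kappa_0}+1/C_*\big).$$
This is false for small $\kappa_0$ and large $C_*$, so no such eigenvalue exists. ∎

## Appendix C. Proofs of Propositions 2 and 3

For real $\lambda>\sigma$, let
$$\phi(\lambda)=1-\omega^\mathsf{T}(\lambda I-W)^{-1}m=\frac{\det(\lambda I-W_\omega)}{\det(\lambda I-W)}.$$
Since $\phi(+\infty)=1$, a negative value $\phi(\lambda)$ forces an eigenvalue of $W_\omega$ larger than $\lambda$.

Take $u_t\equiv1$. Put $e=T^{-1/2}[1,\dots,1]^\mathsf{T}$, $s=(I-W)^{-1}m$ and $s'=(I-W)^{-1}s$. The norms of $s$ and $s'$ lie in $[\kappa,C]$. Define
$$P_0=e^\mathsf{T}Pe,\qquad H_0=s^\mathsf{T}Hs,\qquad L_0=s^\mathsf{T}Le.$$
Here $B=se^\mathsf{T}/\eta$. By (7), $g_1=a_1e$ and $g_2=a_2s$, with $\eta a_1=1-s^\mathsf{T}\omega$ and $\eta a_2=-e^\mathsf{T}p$. The relation $\binom p\omega=\mathbf M^{-1}\mathbf g$ gives
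$$(\eta+L_0)a_1-H_0a_2=1,\qquad P_0a_1+(\eta+L_0)a_2=0.$$
Whenever $P_0H_0>0$, it follows that
$$\phi(1)=\frac{\eta(\eta+L_0)}{(\eta+L_0)^2+P_0H_0},\qquad \omega=\frac{P_0Hs+(\eta+L_0)Le}{(\eta+L_0)^2+P_0H_0}.\tag{13}$$

Let $\eta\le\epsilon\le\kappa$. By Theorem 1, outside probability $Ce^{-\kappa\epsilon^2T}$, the event $\Omega$ occurs and the five forms $P_0,H_0,L_0,s'^\mathsf{T}Hs,s'^\mathsf{T}Le$ are within $\epsilon$ of their equivalents. These are, respectively,
$$e^\mathsf{T}\Gamma^{-1}e,\qquad s^\mathsf{T}\Pi^{-1}s,\qquad 0,\qquad s'^\mathsf{T}\Pi^{-1}s,\qquad 0.$$
Then (13) gives $\|\omega\|\le C$, so $|\phi''|\le C$ on $[\sqrt\sigma,\infty)$. Since $\phi'(1)=s'^\mathsf{T}\omega$, it also gives
$$|\phi(1)|\le C\eta\epsilon,\qquad|\phi'(1)-\mu|\le C\epsilon,\tag{14}$$
where, with $y=\Pi^{-1/2}s'$,
$$\mu=\frac{s'^\mathsf{T}\Pi^{-1}s}{s^\mathsf{T}\Pi^{-1}s}=\frac{y^\mathsf{T}(I-W_\Pi)y}{\|(I-W_\Pi)y\|^2}.$$

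**Proposition 2.** The hypothesis gives $\mu\le-\kappa$. For $x>0$, (14) yields
$$\phi(1+x)\le C\epsilon^2-(\kappa-C\epsilon)x+Cx^2.$$
Choose first $x$ and then $\epsilon$ as small constants. The right side is negative, which proves (2) for every $\eta\le\epsilon$. ∎

**Proposition 3.** If $\nu(W_\Pi)\le\nu_0$, then $\mu\ge\kappa$. Taking $\epsilon=\eta$ in (14) produces a zero of $\phi$ within $C\eta^2$ of one. This is the second assertion.

For the first, let $\mathcal U$ be the set of matrices $Z$ for which $L_0<-\eta$ and $P_0H_0>0$. By (13), the loop is unstable for almost every $Z\in\mathcal U$.

For a constant $\kappa_2>0$, the event $\Omega\cap\{P_0H_0-L_0^2\ge\kappa_2\}$ has probability at least $2/3$. It is invariant under $Z\to-Z$, which reverses the sign of $L_0$. Its intersection with $\{L_0\le0\}$ thus has probability at least $1/3$.

On that intersection, replace $Z$ by $Z-x\,se^\mathsf{T}$. By the resolvent expansion, $P_0H_0$ changes by $O(x)$ and $L_0$ becomes
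$$L_0-x(P_0H_0-L_0^2)+O(x^2).$$
For $x=3\eta/\kappa_2$ and small $\eta$, the shifted matrix belongs to $\mathcal U$.

By (5), the likelihood ratio of this Gaussian shift has second moment at most $e^{C\eta^2T}$. Cauchy–Schwarz gives
$$\tfrac19\le\mathbb P(Z-x\,se^\mathsf{T}\in\mathcal U)^2\le e^{C\eta^2T}\,\mathbb P(Z\in\mathcal U).\qquad∎$$

## Appendix D. Proofs of the Corollaries

Since $S_q=S_0(W^q)^\mathsf{T}$ for $q\ge0$,
$$\tau(\theta)\equiv\tfrac1T\operatorname{tr}(S_0^{-1}F(\theta))=\sum_{q\in\mathbb Z}\tfrac1T\operatorname{tr}(W^{|q|})e^{iq\theta}.\tag{15}$$
Also, since $\Pi\preceq CI$,
$$\Pi-W\Pi W^\mathsf{T}\succeq\kappa I\quad\Longrightarrow\quad\nu(W_\Pi)^2\le\|W_\Pi\|^2\le1-\kappa/C.\tag{16}$$

**Corollary 1.** The matrices $W$ and $G(\theta)$ commute, so
$$|x^*WFx|=|(G^*x)^*W(G^*x)|\le\nu(W)\,x^*Fx .$$
Integrating against $w$ and adding the term $\beta_TI$ gives $|x^*W\Pi x|\le\nu(W)\,x^*\Pi x$. This is $\nu(W_\Pi)\le\nu(W)$. ∎

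**Corollary 2.** For $q\ge1$, we have $\frac1T|\operatorname{tr}W^q|\le\min(\epsilon_0,\sigma^q)$. So (15) gives $|\tau-c|\le C\sqrt{\epsilon_0}$.

Let $g=\log(w/(1-c))$, a bounded even function, and put
$$\Pi_x=\int e^{xg}F,\qquad \Psi(x)=\tfrac1T\log\det\Pi_x.$$
The matrix $\int\left(\begin{smallmatrix}1&g\\g&g^2\end{smallmatrix}\right)\otimes e^{xg}F$ is positive semidefinite. Its Schur complement gives $\Pi_x''\succeq\Pi_x'\Pi_x^{-1}\Pi_x'$, so $\Psi$ is convex.

We have $\Psi'(0)=\int g\tau$. By Theorem 2,
$$\Psi'(1)=\int gw\chi+O(1/T)=\int g(1-w)+O(T^{-1/2}).$$
The inequality $\Psi'(1)\ge\Psi'(0)$ therefore yields
$$\kappa\int(w-1+c)^2\le\int g\,(w-1+c)\le C\big(\sqrt{\epsilon_0}+T^{-1/2}\big).$$
Hence $\|\Pi-(1-c)S_0\|\le C(\epsilon_0^{1/4}+T^{-1/4})$. Since $S_0-WS_0W^\mathsf{T}=I$, we obtain $\Pi-W\Pi W^\mathsf{T}\succeq\frac\delta2I$ for small $\epsilon_0$ and large $T$. Apply (16) and Proposition 1. ∎

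**Corollary 3.** Here $C',\kappa'$ depend only on $K$ and $\sigma_V$. Terms $o(1)$ vanish as $T\to\infty$ at fixed $\ell$ and $\delta$.

*Item 1.* Let $w_{\min}=\min w$. Since $\Pi\succeq w_{\min}S_0$, (15) gives
$$w_{\min}\chi\le\tau\le\frac{2c}{1-\sigma}\le C'c/\ell.$$
Evaluating Theorem 2 at a minimizer of $w$ shows that $1-w_{\min}\le C'c/\ell+o(1)$. As $w\le1$ and $\|S_0\|\le C'/\ell$,
$$\|\Pi-S_0\|\le C'c/\ell^2+o(1).$$
The map $Y\mapsto Y-WYW^\mathsf{T}$ has norm at most $C'\ell$ and sends $S_0$ to $I$. Therefore
$$\Pi-W\Pi W^\mathsf{T}\succeq\big(1-C'c/\ell-o(1)\big)I.$$
For small $\kappa_1$, (16) and Proposition 1 apply.

*Item 2.* For a real unit vector $x$,
$$\|Wx\|^2\le1-2\ell\zeta+\ell^2(1+K)^2\le1-\ell\zeta$$
when $\kappa_1$ is small. Apply Corollary 1.

*Item 3.* Let $\psi(\theta)=\ell/(e^{i\theta}-1+\ell)$, so that $|\psi|\le1$. Then $F=\ell^{-2}|\psi|^2\Phi$, where
$$\Phi=(I-\psi V)^{-1}(I-\bar\psi V^\mathsf{T})^{-1}.$$
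The bound on the powers of $V$ gives
$$\kappa'I\preceq\Phi\preceq C'I,\qquad \|\Phi-I-\psi V-\bar\psi V^\mathsf{T}\|\le C'|\psi|^2.$$

Put $g=w\ell^{-2}|\psi|^2$ and $\gamma=\beta_T+\int g$. Then $\Pi=\beta_TI+\int g\Phi\preceq C'\gamma I$. By Theorem 2,
$$2\ge w\chi=g\,\tfrac1T\operatorname{tr}(\Pi^{-1}\Phi)\ge\kappa'gc/\gamma,$$
so $g\le C'\gamma/c$. Since $g$ is even and $\operatorname{Im}\psi$ is odd,
$$\|\Pi-\gamma I\|\le\frac{C'\gamma}c\int\big(|\operatorname{Re}\psi|+|\psi|^2\big).$$
Now $\int|\psi|^2=\ell/(2-\ell)\le\ell$. Moreover,
$$\operatorname{Re}\psi=\frac{\ell^2-\ell(1-\cos\theta)}{\ell^2+2(1-\ell)(1-\cos\theta)},$$
so $|\operatorname{Re}\psi|\le|\psi|^2+\ell$ for $\ell\le\frac12$. This proves (4).

The vector $y$ of Proposition 2 is proportional to $\Pi^{-1/2}y_0$. By (4), for large $C_1$,
$$\frac{y^\mathsf{T}(W_\Pi-I)y}{\|y\|^2}=\ell\,\frac{y_0^\mathsf{T}\Pi^{-1}(V-I)y_0}{y_0^\mathsf{T}\Pi^{-1}y_0}\ge\frac{\ell\zeta}2.$$
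Proposition 2 applies with margin $\ell\zeta/2$. ∎

## References

Bai, Z. D. and Silverstein, J. W. *Spectral Analysis of Large Dimensional Random Matrices*. Springer, second edition, 2010.

Couillet, R., Wainrib, G., Tiomoko Ali, H., and Sevi, H. A random matrix approach to echo-state neural networks. *ICML*, 2016a. Preliminary title: A Random Matrix Approach to Recurrent Neural Networks.

Couillet, R., Wainrib, G., Sevi, H., and Tiomoko Ali, H. The asymptotic performance of linear echo state neural networks. *Journal of Machine Learning Research*, 17, 2016b. arXiv:1603.07866.

Jaeger, H. The "echo state" approach to analysing and training recurrent neural networks. GMD Report 148, 2001.

Jaeger, H. Tutorial on training recurrent neural networks, covering BPPT, RTRL, EKF and the "echo state network" approach. GMD Report 159, 2002.

Kaplan, N., Padoan, A., and Bizyaeva, A. On dominant manifolds in reservoir computing networks. arXiv:2604.05967, 2026.

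Mikusheva, A. and Sølvsten, M. Linear regression with weak exogeneity. arXiv:2308.08958, 2023.

Pastur, L. and Shcherbina, M. *Eigenvalue Distribution of Large Random Matrices*. American Mathematical Society, 2011.

Rivkind, A. and Barak, O. Local dynamics in trained recurrent neural networks. *Physical Review Letters*, 118:258101, 2017.

Saqib, D. and Padoan, A. The internal model principle in reservoir computing. arXiv:2610.08987, 2026.

Vaidyanathan, P. P., Tuqan, J., and Kıraç, A. On the minimum phase property of prediction-error polynomials. *IEEE Signal Processing Letters*, 4(5), 1997.

Whittle, P. On the fitting of multivariate autoregressions, and the approximate canonical factorization of a spectral density matrix. *Biometrika*, 50:129–134, 1963.

Wikner, A., Harvey, J., Girvan, M., Hunt, B. R., Pomerance, A., Antonsen, T., and Ott, E. Stabilizing machine learning prediction of dynamics. *Neural Networks*, 170, 2024. arXiv:2211.05262.
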